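\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\vg}{{\color{green!60!black}\vec{g}}}
\newcommand{\vr}{{\color{red!70!black}\vec{r}}}
\newcommand{\rhoG}{{\color{green!60!black}\tilde{\rho}_G}}
\newcommand{\rhoR}{{\color{red!70!black}\tilde{\rho}_R}}
\newcommand{\muG}{{\color{green!60!black}\tilde{\mu}_G}}
\newcommand{\muR}{{\color{red!70!black}\tilde{\mu}_R}}
\newcommand{\Des}{\tilde{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Intensity Dot Product Graphs: Short Proofs of\\
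Spectral Consistency and the Digraphon Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intensity Dot Product Graphs (IDPGs), introduced by G.~V.~Dalla Riva and M.~Dalla Riva, are directed random graphs generated by an intensity on a Euclidean latent space. Their theory has two main theorems: scaled adjacency singular values converge to those of the \emph{desire operator}, and no equivalent digraphon has sections of bounded variation. We give a short proof of each. Spectral consistency follows from two variance computations and Weyl's inequality. We use neither a random matrix norm bound nor a formula for the limiting spectrum, and the error bound is independent of the latent dimension. The digraphon obstruction follows from the probabilities of stars and cycles. This removes the weak-isomorphism theorem, which the original proof takes as a technical assumption.
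\end{abstract}

\section{Introduction}

How much of a continuous network model can be read from the finite graphs it generates?
For Random Dot Product Graphs~\cite{young,athreya}, much of the latent geometry can be recovered from the adjacency matrix.
Dalla Riva and Dalla Riva~\cite{idpg} extend that model to populations drawn from a Poisson point process, and give two answers for the resulting \textbf{Intensity Dot Product Graphs} (IDPGs).
Their \emph{spectral consistency theorem}~\cite[Thm.~5.5]{idpg} says that one large graph reveals the singular values of an integral operator attached to the intensity.
Their \emph{regularity obstruction}~\cite[Thm.~4.14]{idpg} says that the same graphs cannot come from a kernel on $[0,1]^2$ whose sections have bounded variation.

Several existing theories bear on these statements.
Spectra of symmetric kernel matrices converge to those of integral operators~\cite{kg}, and graph limit theory derives spectral convergence from convergence in cut distance~\cite{bclsv,lovasz}; see~\cite{grebik} for eigenvalues of digraphs.
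The proof in~\cite{idpg} passes through the matrix of edge probabilities and cites a norm bound for the remaining noise.
The closest precedent for the obstruction is due to Janson and Olhede~\cite{jo}, who show that the dot product graphon on $[0,1]^d$, $d\ge2$, has no equivalent graphon on $[0,1]$ with H\"older exponent above $1/d$.
They rely on the uniqueness theorem for graph limits~\cite{bcl}, and the proof in~\cite{idpg} relies on a directed form of it.

In this paper we prove both theorems in full by more elementary means. The two proofs are independent, and neither uses a result of~\cite{idpg}.

\begin{enumerate}
\item \textbf{The regularity obstruction from degrees.}
In any equivalent digraphon, the pair (out-degree, in-degree) has a density in the plane. Sections of bounded variation would confine this pair to a set of zero area. The latent positions never have to be reconstructed (Section~\ref{sec:digraphons}).

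\item \textbf{Spectral consistency from common neighbours.}
Given the positions of two nodes, their number of common out-neighbours is a sum of independent indicators. Its variance accounts at once for the randomness of the edges and of the receiving positions (Section~\ref{sec:spectral}).
\end{enumerate}

The ingredients are known.
Star densities are moments of the degree distribution~\cite{dhj,bickel}.
Cycle densities are power sums of the spectrum, and forcing structure through a vanishing sum of squares is a familiar device in graph limit theory~\cite{lovasz}.
Common-neighbour counts control spectra in the theory of quasi-random graphs~\cite{cgw}.
Sampling rows and then columns, with a variance bound at each stage, is the scheme of Frieze, Kannan and Vempala~\cite{fkv}.
The passage from a Gram matrix to a sample covariance operator is standard for positive kernels~\cite{rbd}; see also~\cite{bdd}, where singular values are treated by sampling rows and columns independently.
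Our contribution lies in two observations: the degree pair already carries the obstruction, and the row-and-column scheme applies directly to a Bernoulli matrix whose rows and columns are the same individuals.

Section~\ref{sec:model} recalls the model and the operator facts we use.
Sections~\ref{sec:digraphons} and~\ref{sec:spectral} give the proofs, each followed by a comparison with earlier arguments.
Section~\ref{sec:discussion} discusses their scope, and the Appendix lists the notation.

\section{Intensity Dot Product Graphs}\label{sec:model}

\subsection{IDPG as generating model}

Let $d\ge1$, let $B^d_+$ be the set of vectors in $\mathbb{R}^d$ with non-negative entries and norm at most one, and put $\Omega=B^d_+\times B^d_+$.
A position $s=(\vg,\vr)\in\Omega$ has a \emph{green} coordinate, used to give connections, and a \emph{red} coordinate, used to receive them.
An intensity $\rho$ on $\Omega$ of total mass $\Lambda\in(0,\infty)$ defines a probability measure $\mu=\rho/\Lambda$.
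We write $\rhoG,\rhoR$ for the marginals of $\mu$ and $\muG,\muR\in\mathbb{R}^d$ for their means.
We do not assume that $\mu$ is a product measure.

\begin{definition}[Perennial IDPG on $N$ nodes]
Draw positions $s_i=(\vg_i,\vr_i)$, $1\le i\le N$, independently from $\mu$.
Given the positions, include each edge $i\to j$ independently with probability $\vg_i\cdot\vr_j$.
The adjacency matrix is denoted by $A_N$.
\end{definition}

This is the perennial model of~\cite{idpg} conditioned on its size $N\sim\mathrm{Poisson}(\Lambda)$.
Self-loops may be kept or deleted: everything below holds under both conventions.

\subsection{The desire operator}

\begin{definition}[Desire operator]
The operator $\Des:L^2(\rhoR)\to L^2(\rhoG)$ is given by
\[
(\Des h)(\vg)=\int(\vg\cdot\vr)\,h(\vr)\,\rhoR(d\vr).
\]
\end{definition}

Its range consists of linear functions, so its rank is at most $d$.

\subsection{Tools from operator theory}

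Singular values $\sigma_k$, and eigenvalues $\lambda_k$ of compact positive semi-definite operators, are listed in decreasing order with multiplicity and padded with zeros.
We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, which for matrices is the Frobenius norm.
We use the following textbook facts~\cite{lax,reed}.

\medskip\noindent\textbf{Schmidt expansion} (for Section~\ref{sec:digraphons}).
An integral operator $T$ with a bounded real kernel $K$ on a product of probability spaces has $\sum_k\sigma_k(T)^2<\infty$.
Its kernel expands in $L^2$ as $K(x,y)=\sum_k\sigma_k(T)\varphi_k(x)\psi_k(y)$, summed over the non-zero singular values, with orthonormal families $(\varphi_k)$ and $(\psi_k)$.
For $m\ge1$, with $x_{m+1}=x_1$,
\begin{equation}\label{eq:trace}
\sum_k\sigma_k(T)^{2m}=\operatorname{tr}\bigl((TT^*)^m\bigr)=\int\prod_{i=1}^mK(x_i,y_i)\,K(x_{i+1},y_i),
\end{equation}
where all $2m$ variables are integrated out.

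\medskip\noindent\textbf{Weyl's inequality} (for Section~\ref{sec:spectral}).
Positive semi-definite Hilbert--Schmidt operators $X,Y$ on the same space satisfy $|\lambda_k(X)-\lambda_k(Y)|\le\|X-Y\|_{\HS}$ for every $k$.
We also use that $\lambda_k(FF^*)=\lambda_k(F^*F)=\sigma_k(F)^2$ for every compact operator $F$.

\section{Relationship to digraphons}\label{sec:digraphons}

As in~\cite{idpg}, a \emph{digraphon} is a measurable kernel $U:[0,1]^2\to[0,1]$.
Its graph on $N$ nodes has independent uniform labels $u_1,\dots,u_N$ and, given the labels, independent edges $i\to j$ with probabilities $U(u_i,u_j)$.

\subsection{The regularity obstruction}

\begin{definition}[Equivalent digraphon]\label{def:equivalent}
A digraphon is \emph{equivalent} to an IDPG if, for every $N$, their graphs on $N$ labelled nodes have the same law once self-loops are deleted.
\end{definition}

\begin{definition}[Sectional bounded variation]
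The \emph{variation} of $f:[0,1]\to\mathbb{R}^n$ is the supremum of $\sum_i\|f(t_i)-f(t_{i-1})\|$ over finite increasing sequences $(t_i)$ in $[0,1]$.
We call $f$ \emph{BV} if its variation is finite.
A digraphon $U$ is \emph{sectionally BV} if $U(\cdot,v)$ and $U(v,\cdot)$ are BV for almost every $v$.
\end{definition}

\begin{theorem}[No regular equivalent digraphon]\label{thm:obstruction}
If $\mu$ is absolutely continuous with respect to Lebesgue measure on $\mathbb{R}^{2d}$, then no digraphon equivalent to the IDPG is sectionally BV.
\end{theorem}

\begin{proof}
Let $U$ be an equivalent digraphon. Any prescribed set of non-loop edges is then present with the same probability in both models. Define the \emph{degree pair}
\[
\gamma(u)=(\gamma_1(u),\gamma_2(u))=\Bigl(\int_0^1U(u,v)\,dv,\ \int_0^1U(v,u)\,dv\Bigr).
\]

\textbf{Step 1: The degree pair has a density.}
Prescribe a star with $a+b$ distinct leaves, having $a$ edges out of its centre and $b$ edges into it. Integrating out the leaves gives
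\[
\int_0^1\gamma_1(u)^a\,\gamma_2(u)^b\,du=\int_\Omega(\vg\cdot\muR)^a\,(\muG\cdot\vr)^b\,d\mu
\qquad(a,b\ge0).
\]
By the Weierstrass approximation theorem, moments determine a law on $[0,1]^2$.
So the law of $\gamma$ is the image of $\mu$ under the linear map $(\vg,\vr)\mapsto(\vg\cdot\muR,\ \muG\cdot\vr)$.
The vectors $\vg$ and $\vr$ have non-negative entries and are almost surely non-zero, so $\muG,\muR\ne0$.
The map is therefore onto $\mathbb{R}^2$, and the law of $\gamma$ has a density.

\textbf{Step 2: The kernel has finite rank.}
Let $T$ be the operator on $L^2[0,1]$ with kernel $U$.
For $m\ge2$, prescribe a cycle of length $2m$ whose nodes are alternately sources and sinks.
In the IDPG, a source uses only its green coordinate and a sink only its red one. Hence~\eqref{eq:trace} gives
\[
\sum_k\sigma_k(T)^{2m}=\sum_k\sigma_k(\Des)^{2m}\qquad(m\ge2).
\]
Put $p(x)=x\prod_{k=1}^d\bigl(x-\sigma_k(\Des)^2\bigr)$. The polynomial $p^2$ has no terms of degree below two, so
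\[
\sum_kp\bigl(\sigma_k(T)^2\bigr)^2=\sum_kp\bigl(\sigma_k(\Des)^2\bigr)^2=0.
\]
Thus every $\sigma_k(T)^2$ is a root of $p$. As $\sigma_k(T)\to0$, only finitely many are non-zero.
The Schmidt expansion now reads $U(u,v)=\alpha(u)\cdot\beta(v)$ almost everywhere, for some finite $q$ and square-integrable $\alpha,\beta:[0,1]\to\mathbb{R}^q$.

\textbf{Step 3: Bounded variation excludes a density.}
Suppose that $U$ is sectionally BV. The set
\[
L=\{c\in\mathbb{R}^q:\ u\mapsto\alpha(u)\cdot c\text{ agrees almost everywhere with a BV function}\}
\]
is a linear subspace of $\mathbb{R}^q$. By Fubini's theorem it contains $\beta(v)$ for almost every $v$, so it contains $\int_0^1\beta(v)\,dv$.
This says that $\gamma_1$ agrees almost everywhere with a BV function. Exchanging $\alpha$ and $\beta$ gives the same for $\gamma_2$.
After a change on a null set, which does not affect its law, $\gamma$ has finite variation $V$.

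If $n$ points of $\gamma([0,1])$ are pairwise at distance at least $\epsilon$, ordering them by a choice of preimages shows that $(n-1)\epsilon\le V$.
The closed discs of radius $\epsilon$ about a maximal such family cover $\gamma([0,1])$, and their total area is at most $\pi\epsilon^2(1+V/\epsilon)$.
So the law of $\gamma$ gives full mass to sets of arbitrarily small area, which contradicts Step~1.
\end{proof}

\subsection{Comparison with earlier proofs}

If $\phi:[0,1]\to\Omega$ carries the uniform law to $\mu$, then the pullback $W(u,v)=\vg_{\phi(u)}\cdot\vr_{\phi(v)}$ satisfies Definition~\ref{def:equivalent}.
So does every kernel weakly equivalent to $W$, that is, every kernel generating the same graph laws.
Theorem~\ref{thm:obstruction} therefore contains both the theorem for pullbacks~\cite[Thm.~4.10]{idpg} and the theorem for all weakly equivalent kernels~\cite[Thm.~4.14]{idpg}.

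The original proof builds $W$ from a measure isomorphism between $[0,1]$ and $\Omega$ and shows that $W$ is almost twin-free.
It then invokes a directed weak-isomorphism theorem to write $U$ as a pullback, recovers all $2d$ coordinates from suitably chosen sections, and concludes by rectifiability.
Step~3 keeps the final idea of that proof: linear combinations of BV sections are BV, and a BV curve has a null image.
Steps~1 and~2 replace everything that precedes it.
In particular, the uniqueness theorem, which is the deepest input in both~\cite{idpg} and~\cite{jo}, is not needed in any form.

\section{Spectral consistency}\label{sec:spectral}

In this section $\mu$ is any probability measure on $\Omega$. We compare $A_NA_N^\top$ with $\Des^*\Des$ through one intermediate operator, obtained by evaluating $\Des$ at the sampled green coordinates.

\subsection{Estimation from one graph}

\begin{theorem}[Spectral consistency of the adjacency matrix]\label{thm:spectral}
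For every $N\ge1$,
\begin{equation}\label{eq:main}
\E\,\sup_{k\ge1}\left|\frac{\sigma_k(A_N)^2}{N^2}-\sigma_k(\Des)^2\right|\le\frac{5}{2\sqrt N}.
\end{equation}
In particular, $\sigma_k(A_N)/N\to\sigma_k(\Des)$ in probability as $N\to\infty$, uniformly in $k$.
\end{theorem}

\begin{proof}
Write $A=A_N$. Let $f_i\in L^2(\rhoR)$ be the function $f_i(\vr)=\vg_i\cdot\vr$, which takes values in $[0,1]$.
Define $F:L^2(\rhoR)\to\mathbb{R}^N$ by $(Fh)_i=\langle f_i,h\rangle=(\Des h)(\vg_i)$. Then
\[
(FF^*)_{ij}=\langle f_i,f_j\rangle,\qquad F^*F=\sum_{i=1}^Nf_i\otimes f_i,
\]
where $(f\otimes f)h=\langle f,h\rangle f$.

\textbf{Step 1: Common neighbours.}
Fix $i\ne j$ and condition on $s_i$ and $s_j$ only.
The terms of $(AA^\top)_{ij}=\sum_lA_{il}A_{jl}$ are then independent indicators, because the $l$-th involves only $s_l$ and the trials for $i\to l$ and $j\to l$.
For $l\notin\{i,j\}$ the term has mean $\langle f_i,f_j\rangle$.
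So the sum has variance at most $N/4$, and its mean is within $2$ of $N\langle f_i,f_j\rangle$.
The diagonal entries of $AA^\top$ and of $NFF^*$ lie in $[0,N]$.
Summing over all entries and using $4(N-1)\le N^2$, we obtain
\begin{equation}\label{eq:neighbours}
\E\left\|\frac{AA^\top}{N^2}-\frac{FF^*}{N}\right\|_{\HS}^2\le\frac{N(N-1)(N/4+4)+N^3}{N^4}\le\frac{9}{4N}.
\end{equation}

\textbf{Step 2: A sample mean.}
The operators $f_i\otimes f_i$ are independent and identically distributed, with Hilbert--Schmidt norm $\|f_i\|^2\le1$.
Their mean is $\Des^*\Des$, because
\[
\E\bigl[\langle f_i,h\rangle\langle f_i,h'\rangle\bigr]=\E\bigl[(\Des h)(\vg_i)\,(\Des h')(\vg_i)\bigr]=\langle\Des h,\Des h'\rangle.
\]
Variances of independent vectors in a Hilbert space add, so
\begin{equation}\label{eq:mean}
\E\left\|\frac{F^*F}{N}-\Des^*\Des\right\|_{\HS}^2\le\frac1N.
\end{equation}

\textbf{Conclusion.}
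Since $\lambda_k(FF^*)=\lambda_k(F^*F)$, Weyl's inequality gives, for every $k$,
\[
\left|\frac{\sigma_k(A)^2}{N^2}-\sigma_k(\Des)^2\right|
\le\left\|\frac{AA^\top}{N^2}-\frac{FF^*}{N}\right\|_{\HS}+\left\|\frac{F^*F}{N}-\Des^*\Des\right\|_{\HS}.
\]
By~\eqref{eq:neighbours}, \eqref{eq:mean} and Cauchy--Schwarz, the right side has expectation at most $(3/2+1)/\sqrt N$. This proves~\eqref{eq:main}.
Convergence in probability follows from Markov's inequality, as $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$.
\end{proof}

\medskip\noindent\textbf{Poisson size.}
Let $N\sim\mathrm{Poisson}(\Lambda)$, and read $\sigma_k(A_N)/N$ as zero when $N=0$.
Given $N$, the expected error in~\eqref{eq:main} is at most $\frac52\sqrt{2/(N+1)}$; this includes $N=0$, since $\sigma_k(\Des)\le1$.
Now $\E[1/(N+1)]=(1-e^{-\Lambda})/\Lambda$, so Jensen's inequality bounds the unconditional expected error by $4/\sqrt\Lambda$.
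Consistency therefore also holds as $\Lambda\to\infty$.

\subsection{Comparison with earlier proofs}

Theorem~\ref{thm:spectral} contains~\cite[Thm.~5.5]{idpg}.
The proof given there passes through the probability matrix $P_N=(\vg_i\cdot\vr_j)_{ij}$. Besides Weyl's inequality, it needs:
\begin{itemize}
\item a random matrix bound on $\|A_N-P_N\|_{\mathrm{op}}$;
\item the identity $\sigma_k(\Des)^2=\lambda_k(\Sigma_G\Sigma_R)$, where $\Sigma_G,\Sigma_R$ are the second moment matrices of the marginals~\cite[Prop.~A.2]{idpg}, and its sample analogue for $P_N$;
\item laws of large numbers for both moment matrices, and continuity of the eigenvalues of their product.
\end{itemize}
The first item can be made elementary by the familiar fourth-moment count on $A_N-P_N$, but the other two remain.
Step~1 is a computation of the same size as that count, and after it only the variance of one sample mean is left.
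The route through graph limits needs more: a sampling theorem for the cut distance and a continuity theorem for the spectrum~\cite{bclsv,lovasz}.

\section{Discussion and future directions}\label{sec:discussion}

\subsection{Other kernels and other regularity classes}

\begin{itemize}
\item \textbf{General kernels.}
The proof of Theorem~\ref{thm:spectral} uses only that the dot product is measurable with values in $[0,1]$.
The bound~\eqref{eq:main} thus holds, with the same constant, for the operator of any such kernel. This includes the infinite-rank Gaussian kernels suggested in~\cite{idpg}.

\item \textbf{Null sets.}
The proof of Theorem~\ref{thm:obstruction} needs only that almost every section agrees almost everywhere with a BV function, so it excludes this weaker property too.
\end{itemize}

\subsection{Limits of the method}

\begin{itemize}
\item \textbf{Rates.}
If $\sigma_k(\Des)>0$, then~\eqref{eq:main} gives
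\[
\E\left|\frac{\sigma_k(A_N)}{N}-\sigma_k(\Des)\right|\le\frac{5}{2\sigma_k(\Des)\sqrt N}.
\]
If $\sigma_k(\Des)=0$, it gives only $O(N^{-1/4})$, whereas the norm bound cited in~\cite{idpg} gives order $N^{-1/2}$.
No rate is asserted in~\cite[Thm.~5.5]{idpg}. We do not reprove the separate rate for averages of many graphs~\cite[Prop.~A.3]{idpg}.

\item \textbf{Higher dimensions.}
The degree pair sees two of the $2d$ latent dimensions, which suffices for bounded variation.
Dimension-dependent H\"older thresholds like those of~\cite{jo} would require more statistics of a node, and larger rooted trees are natural candidates.
\end{itemize}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$s_i=(\vg_i,\vr_i)$ & Position of node $i$ in $\Omega=B^d_+\times B^d_+$\\
$\rho$, $\Lambda$, $\mu$ & Intensity, its total mass, and the law $\rho/\Lambda$ of a position\\
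$\rhoG$, $\rhoR$; $\muG$, $\muR$ & Marginals of $\mu$; their means\\
$A_N$ & Adjacency matrix of the IDPG on $N$ nodes\\
$\Des$; $F$ & Desire operator; its evaluation at the sampled green coordinates\\
$U$; $T$; $\gamma$ & A digraphon; its integral operator; its degree pair\\
\hline
\end{tabular}
\end{center}

\end{document}
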